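# Private Agnostic Halfspace Learning from Noisy Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racca, Sanyal and Singhal showed that halfspaces can be learned agnostically, privately and efficiently under Gaussian marginals. We give a short proof of their improper learning theorem, with the same sample bound and a weaker assumption on the dimension. Our learner reads the data once, to release one noisy average, and the rest is post-processing. The same average gives their proper learning theorem, and logarithmically many averages give their semi-agnostic theorem.

## 1 Introduction

A halfspace is a classifier $h_{w,t}(x)=\operatorname{sign}(\langle w,x\rangle-t)$, where $w\in\mathbb R^d$ is a unit vector. An *agnostic* learner receives examples from a distribution $P$ with arbitrary labels. It must find a classifier with error at most $\mathrm{OPT}+\alpha$, where $\mathrm{OPT}$ is the infimum of the errors of halfspaces. The learner is *proper* if it returns a halfspace, and *semi-agnostic* if it promises only $O(\mathrm{OPT})+\alpha$. It is $(\varepsilon,\delta)$-*differentially private* (DP) if replacing one example raises the probability of any set of outputs by at most a factor $e^\varepsilon$ and an additive $\delta$.

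For Gaussian inputs, efficient non-private learners are known in the improper setting (Kalai et al., 2008; Diakonikolas et al., 2010), the proper setting (Diakonikolas et al., 2021), and the semi-agnostic setting (Diakonikolas et al., 2018, 2022). Racca, Sanyal and Singhal (2026), henceforth RRS, gave private counterparts of all three. We know of no other proofs of their bounds.

Their improper learner calls the private convex optimizer of Kulkarni et al. (2021), and its analysis uses Rademacher complexity and a tail bound derived from Mehler's formula. The optimizer is run on several blocks of data, and the exponential mechanism then chooses a run and a threshold. This suggests a question:

> *Is the Gaussian mechanism alone enough to obtain these guarantees?*

### Our Results

It is. Table 1 lists our bounds, where $D_p=\binom{d+p}{p}$ and $p=\lceil C\alpha^{-2}\rceil$. RRS state their theorems for particular algorithms; we obtain the same guarantees with different algorithms.

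| Theorem (here and in RRS) | Learner | Error | Samples, $\tilde O(\cdot)$ | Dimension here | Dimension in RRS |
|---|---|---|---|---|---|
| 2.1 | Improper | $\mathrm{OPT}+\alpha$ | $\frac{D_p}{\alpha^2}+\frac{D_p}{\varepsilon\alpha}$ | $d\ge\alpha^{-5/2}$ | $d\gtrsim\alpha^{-5}$ |
| 3.1 | Proper | $\mathrm{OPT}+\alpha$ | $\frac{D_p}{\alpha^2}+\frac{D_p}{\varepsilon\alpha}$ | $d\ge\alpha^{-5/2}$ | $d\gtrsim\alpha^{-5}$ |
| 4.1 | Proper | $O(\mathrm{OPT})+\alpha$ | $\frac{d}{\alpha^2}+\frac{d}{\varepsilon\alpha}$ | any $d$ | $d\ge16\log(n/\beta)$ |

*Table 1. Guarantees under Gaussian marginals. Appendix C treats log-concave marginals.*

**Improper learning.** Our main contribution is the proof of Theorem 2.1, which rests on three observations.

1. The objective of Balsubramani and Freund (2015) sees the labels only through one vector of correlations. Once that vector is released, the objective can be optimized on simulated Gaussian points. This removes private optimization and uniform convergence.
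2. Clipping by Markov's inequality loses a factor $\alpha^{-1/2}$, while lowering the degree by one gains a factor $(d+p)/p$. This removes the Hermite tail bound.
3. Independent random thresholds on many thin slabs succeed with high probability. Together with the first observation, this removes repetition and validation.

**Proper learning.** Section 3 applies the subspace reduction of Diakonikolas et al. (2021), as sharpened by RRS, to the same released vector. No validation sample is needed.

**Semi-agnostic learning.** Section 4 shows directly that one average over a band halves the distance to the target. This replaces the appeal in RRS to the analysis of Diakonikolas et al. (2022), as well as the search over guesses for $\mathrm{OPT}$.

**Notation.** Throughout, $(X,Y)\sim P$, with $Y\in\{\pm1\}$ and $X\sim\mu=\mathcal N(0,I_d)$. We often omit the argument $X$, so that $\operatorname{err}(h)=\frac12(1-\mathbb E[Yh])$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(\mu),L^2(\mu)$. We write $\operatorname{Proj}$ for projection onto the unit ball, $\operatorname{clip}$ for projection onto $[-1,1]$, and $\varphi,\Phi$ for the standard normal density and distribution function.

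We take $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$, since values in $(1/2,1)$ can be replaced by $1/2$. The notation $\tilde O$ hides polylogarithmic factors in their reciprocals. Running times count real arithmetic operations, random draws and evaluations of standard functions.

## 2 Private Improper Agnostic Learning

**Theorem 2.1 (Improper learner).** *Fix a constant $C\ge401$, let $p=\lceil C\alpha^{-2}\rceil$, and suppose $d\ge\alpha^{-5/2}$. There is an $(\varepsilon,\delta)$-DP algorithm that, given*
$$n=\tilde O\Big(\frac{D_p}{\alpha^2}+\frac{D_p}{\varepsilon\alpha}\Big)$$
*i.i.d. examples from any $P$ with marginal $\mathcal N(0,I_d)$, returns a classifier $h$ with $\operatorname{err}(h)\le\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. Its running time is $\operatorname{poly}(n)$.*

We use two known tools, whose short proofs are in Appendix B. Let $F$ map examples to $\mathbb R^D$, with $\|F\|\le T$ everywhere. For a block $S$ of $n$ examples, define
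$$\operatorname{Avg}(F;S)=\frac1n\sum_{(x,y)\in S}F(x,y)+\mathcal N(0,\sigma^2I_D),\qquad \sigma=\frac{2T\sqrt{2\log(2/\delta)}}{\varepsilon n}.$$

**Lemma 2.2 (Noisy averages).**

*(a) An algorithm is $(\varepsilon,\delta)$-DP if it accesses the data only through calls to $\operatorname{Avg}$ on fixed disjoint blocks, one call per block. Each $F$ may depend on earlier answers.*

*(b) Suppose that $S$ is i.i.d., that $\mathbb E\|F\|^2\le D$, and that, for a large universal constant $C_0$,*
$$n\ge C_0\Big(\frac D{\gamma^2}+\frac{T\sqrt{D\log(2/\delta)}}{\varepsilon\gamma}\Big)\log\frac4\beta .$$
*Then $\|\operatorname{Avg}(F;S)-\mathbb EF\|\le\gamma$ with probability at least $1-\beta$.*

**Lemma 2.3 (Approximation; Diakonikolas et al., 2010; Pesenti et al., 2026).** *For every halfspace $f$ and every $k\ge1$, there is a polynomial $a_f$ of degree at most $k$ with $\|a_f\|_2\le1$ and $\|f-a_f\|_1\le10/\sqrt k$.*

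### 2.1 The Algorithm

Set $k=p-1$, $D=D_k$, $\gamma=\alpha/12$ and $T=\sqrt{D/\gamma}$. Let $\psi(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $k$. Write $q_v=\langle v,\psi\rangle$, so that $\|q_v\|_2=\|v\|$. Define
$$s(x)=\mathbf 1\{\|\psi(x)\|\le T\},\qquad F_v(x)=s(x)\operatorname{sign}(q_v(x))\,\mathbf 1\{|q_v(x)|>1\}\,\psi(x).$$

> **Algorithm 1.** Input: a sample $S$ of size $n$. Let $K=\lceil\gamma^{-2}\rceil$ and $N=\lceil2\gamma^{-2}\log(2/\beta)\rceil$.
>
> 1. *Release.* Compute $\tilde m=\operatorname{Avg}(y\,s(x)\psi(x);S)$ and discard $S$.
> 2. *Ascend.* Let $v_1=0$. For $i=1,\dots,K$, simulate a fresh block $S_i$ of $n$ points from $\mu$, and set
> $$g_i=\tilde m-\operatorname{Avg}(F_{v_i};S_i),\qquad v_{i+1}=\operatorname{Proj}(v_i+\gamma g_i).$$
> Let $\bar v$ be the mean of $v_1,\dots,v_K$.
> 3. *Round.* Cut $\mathbb R^d$ along the first coordinate into $N$ slabs of equal Gaussian mass. Draw independent uniform $\tau_1,\dots,\tau_N\in[-1,1]$. Return the classifier $h$ that equals $\operatorname{sign}(q_{\bar v}-\tau_j)$ on slab $j$.

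The noise in Step 2 is unnecessary, but it lets us use one routine throughout.

### 2.2 Analysis

*Proof of Theorem 2.1.* Only Step 1 reads the data, so Lemma 2.2(a) gives privacy.

**Sample size.** Since $\mathbb E\|\psi\|^2=D$, Lemma 2.2(b) applies to all $K+1$ averages. With probability at least $1-\beta/2$, each is within $\gamma$ of its mean, for
$$n=\tilde O\Big(\frac D{\alpha^2}+\frac D{\varepsilon\alpha^{3/2}}\Big).\tag{1}$$
This is within the claimed bound, because $d\ge\alpha^{-5/2}$ gives
$$D=D_{p-1}=\frac p{d+p}\,D_p=O(\sqrt\alpha)\,D_p.\tag{2}$$
All of $d,k,D,K,N$ are $O(n)$, so the running time is $\operatorname{poly}(n)$. From now on, assume that all the averages are accurate.

**The objective.** Let $U=s(X)Y$ and $m=\mathbb E[U\psi]$. Markov's inequality gives $\mathbb E|U-Y|\le D/T^2=\gamma$. Consider the concave function
$$J(v)=\langle m,v\rangle-\mathbb E\big[s\cdot(|q_v|-1)_+\big]=\mathbb E\big[s\cdot\big(Yq_v-(|q_v|-1)_+\big)\big].$$
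The distance from $z$ to $[-1,1]$ is $(|z|-1)_+$. Hence, for $y,b\in\{\pm1\}$,
$$yb-2|z-b|\ \le\ yz-(|z|-1)_+\ \le\ y\operatorname{clip}(z).$$
Fix a halfspace $f$. Since $k\ge400\alpha^{-2}$, Lemma 2.3 gives $v^*$ with $\|v^*\|\le1$ and $\|q_{v^*}-f\|_1\le\alpha/2$. Multiplying the two inequalities by $s$ and taking expectations, we get
$$J(v^*)\ge\mathbb E[Uf]-\alpha,\qquad J(\bar v)\le\mathbb E[U\operatorname{clip}(q_{\bar v})].\tag{3}$$

**The ascent.** A supergradient of $J$ at $v$ is $m-\mathbb EF_v$. Both terms have the form $\mathbb E[B\psi]$ with $|B|\le1$, so each has norm at most $1$ by Bessel's inequality. Thus $g_i$ is within $2\gamma$ of a supergradient at $v_i$, and $\|g_i\|\le3$. Since $\|v^*-v_i\|\le2$ and projection does not increase the distance to $v^*$,
$$J(v^*)-J(v_i)\le\langle g_i,v^*-v_i\rangle+4\gamma\le\frac{\|v^*-v_i\|^2-\|v^*-v_{i+1}\|^2}{2\gamma}+\frac{9\gamma}2+4\gamma .$$
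Averaging over $i$ and using concavity gives
$$J(\bar v)\ge J(v^*)-9\gamma.\tag{4}$$

**The rounding.** For uniform $\tau\in[-1,1]$, we have $\mathbb E_\tau\operatorname{sign}(z-\tau)=\operatorname{clip}(z)$. As a function of the thresholds, $\mathbb E[Yh]$ is therefore a sum of $N$ independent terms in $[-1/N,1/N]$, with total mean $\mathbb E[Y\operatorname{clip}(q_{\bar v})]$. By Hoeffding's inequality, it falls more than $\gamma$ below this mean with probability at most $e^{-N\gamma^2/2}\le\beta/2$. Outside that event, (3) and (4) give
$$\mathbb E[Yh]\ge\mathbb E[U\operatorname{clip}(q_{\bar v})]-2\gamma\ge J(v^*)-11\gamma\ge\mathbb E[Yf]-\alpha-12\gamma=\mathbb E[Yf]-2\alpha .$$
So $\operatorname{err}(h)\le\operatorname{err}(f)+\alpha$. Neither failure event depends on $f$, and the theorem follows. ∎

**Remark 1.** Using degree $p-1$ does not conceal a larger exponent of $d$. RRS choose $p$ to make the approximation error at most $\alpha/4$, whereas we need only $\alpha/2$. Any error bound of the form $A/\sqrt k$ that justifies their degree $p$ therefore justifies our degree $p-1$. The assumption on $d$ enters only in (2), so (1) also recovers their bound for arbitrary dimension (RRS, Remark 3).

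## 3 Private Proper Agnostic Learning

The vector released in Step 1 also determines a good halfspace.

**Theorem 3.1 (Proper learner).** *For a sufficiently large constant $C$, Theorem 2.1 holds with a halfspace as output and with running time $\operatorname{poly}(n)\cdot\exp(O(\alpha^{-4}\log(1/\alpha)))$.*

### 3.1 The Algorithm

Keep the definitions of Section 2, but take $\gamma=c\alpha$ for a small universal constant $c$. Let $C\ge101/c^2$, so that $\|f-a_f\|_1\le\gamma$ for every halfspace $f$.

> **Algorithm 2.**
>
> 1. Release $\tilde m$ as in Algorithm 1, and let $q=\langle\operatorname{Proj}(\tilde m),\psi\rangle$.
> 2. Let $V$ be the span of the top $\min\{d,\lceil k/\gamma^2\rceil\}$ eigenvectors of $M=\mathbb E[\nabla q\nabla q^\top]$.
> 3. Let $\mathcal H$ consist of the $h_{w,t}$ with $w$ in a $\gamma$-net of the unit sphere of $V$ and $t\in\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$.
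> 4. For each $h\in\mathcal H$, estimate $\mathbb E[q\,a_h]$ to within $\gamma$ by simulation. Return the $h$ with the largest estimate.

### 3.2 Analysis

*Proof of Theorem 3.1.* Privacy and the sample bound follow as before. With probability at least $1-\beta/2$, we have $\|\tilde m-m\|\le\gamma$. Since $\|m\|\le1$, projection preserves this bound, and so
$$|\mathbb E[(U-q)a]|\le\gamma\qquad\text{whenever }\deg a\le k\text{ and }\|a\|_2\le1.\tag{5}$$

**The subspace.** The Hermite identity $\partial_i\psi_\kappa=\sqrt{\kappa_i}\,\psi_{\kappa-e_i}$ lets us compute $M$, and gives $\operatorname{tr}M\le k\|q\|_2^2\le k$. Hence $\xi^\top M\xi\le\gamma^2$ for every unit vector $\xi\perp V$.

Let $f$ be a halfspace whose normal is not in $V$, and let $\xi$ be the direction of the normal's component orthogonal to $V$. Let $A$ be the operator that averages over the Gaussian coordinate $\langle\xi,x\rangle$. It is self-adjoint, contracts $L^1$ and $L^2$, and does not raise degrees. The Gaussian Poincaré inequality $\operatorname{Var}g(Z)\le\mathbb E[g'(Z)^2]$, applied along $\xi$, gives $\|q-Aq\|_2^2\le\xi^\top M\xi\le\gamma^2$. Using (5) twice,
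$$\mathbb E[Uf]\le\mathbb E[q\,a_f]+2\gamma\le\mathbb E[q\,Aa_f]+3\gamma\le\mathbb E[U\,Af]+5\gamma .$$

The function $Af$ is a mixture of constant classifiers or of halfspaces with normals in $V$. Each of these disagrees with some member of $\mathcal H$ with probability $O(\gamma)$: round the normal using Fact B.1, and the threshold using Gaussian density and tail bounds. Therefore $\max_{h\in\mathcal H}\mathbb E[Uh]\ge\mathbb E[Uf]-O(\gamma)$. If the normal of $f$ lies in $V$, rounding alone gives the same conclusion.

**The selection.** By (5), the score $\mathbb E[q\,a_h]$ is within $2\gamma$ of $\mathbb E[Uh]$. Since $\mathbb E|U-Y|\le\gamma$, the output has error $\mathrm{OPT}+O(\gamma)$, which is at most $\mathrm{OPT}+\alpha$ for small $c$.

It remains to estimate the scores. By the construction of $a_h$ in Appendix B, the score of $h_{w,t}$ is the mean of $q(X)\operatorname{sign}(\langle w,X\rangle-t-\lambda W)$, where $\lambda=10/\sqrt k$ and $W$ is an explicit independent random variable. This product has variance at most $1$. A median of means with $O(\gamma^{-2}\log(|\mathcal H|/\beta))$ simulated draws thus estimates every score to within $\gamma$, with probability at least $1-\beta/2$. Finally, $\dim V=O(\alpha^{-4})$, so a standard grid net lists $\mathcal H$ in time $\operatorname{poly}(d)\exp(O(\alpha^{-4}\log(1/\alpha)))$. ∎

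## 4 Private Proper Semi-Agnostic Learning

Following Diakonikolas et al. (2022), we read the threshold from the mean label, start from the mean of $YX$, and refine the normal using averages over bands. We use bands wide enough to contain nearly all of the target's decision boundary. Each average then estimates the entire missing component of the normal.

**Theorem 4.1 (Semi-agnostic learner).** *For every $d\ge1$, there is an $(\varepsilon,\delta)$-DP algorithm that, given $n=\tilde O\big(\frac d{\alpha^2}+\frac d{\varepsilon\alpha}\big)$ i.i.d. examples from any $P$ with marginal $\mathcal N(0,I_d)$, returns a halfspace with error $O(\mathrm{OPT})+\alpha$ with probability at least $1-\beta$. Its running time is $\operatorname{poly}(n)$.*

### 4.1 The Algorithm

Let $\gamma=c\alpha$ for a small universal constant $c$. Set $R=\lceil\log_2(1/\gamma)\rceil$ and $r_j=2^{-j-2}$. Now let $s(x)=\mathbf 1\{\|x\|\le\sqrt d+\sqrt{2\log(1/\gamma)}\}$ and $U=s(X)Y$. Gaussian concentration gives $\mathbb E|U-Y|\le\gamma$. Write $\operatorname{unit}(z)=z/\|z\|$, with any unit vector as $\operatorname{unit}(0)$. Given a threshold $t$, define
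$$G_{w,r}(x,y)=s(x)\,y\;\mathbf 1\big\{|\langle w,x\rangle-t|\le3r+|t|r^2/2\big\}\,\big(x-\langle w,x\rangle w\big).$$

> **Algorithm 3.** Split the data into $R+3$ equal blocks, one for each call to $\operatorname{Avg}$.
>
> 1. Define $t$ by $1-2\Phi(t)=(1-\gamma)\operatorname{clip}(\operatorname{Avg}(y))$, and let $\rho=2\varphi(t)$.
> 2. Let $w_0=\operatorname{unit}(\operatorname{Avg}(s(x)yx))$.
> 3. For $j=0,\dots,R-1$, let $w_{j+1}=\operatorname{unit}\big(w_j+\operatorname{Avg}(G_{w_j,r_j})/\rho\big)$.
> 4. Apply $\operatorname{Avg}$ to the vector $(y\,h_{w_j,t}(x))_{j=0}^R$. Return the $h_{w_j,t}$ with the largest coordinate.

### 4.2 Accuracy

Assume that every average is within $\gamma$ of its mean. Choose $f^*=h_{w^*,t^*}$ with error at most $\mathrm{OPT}+\gamma$, and let $f=h_{w^*,t}$. Step 1 gives $|\mathbb Ef-\mathbb EY|\le2\gamma$. Since the two halfspaces are nested, $\mathbb E|f-f^*|=|\mathbb Ef-\mathbb Ef^*|\le2\,\mathrm{OPT}+4\gamma$. It follows that
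$$\mathbb E|U-f|\le\eta:=4\,\mathrm{OPT}+7\gamma .$$
Let $Z=\langle\xi,X\rangle$ for a unit vector $\xi$, and let $B$ be an event independent of $Z$. For any $L>0$, splitting according to whether $|Z|\le L$ gives
$$\mathbb E[(U-f)\mathbf 1_BZ]\le\eta L+4\Pr[B]\,\varphi(L).\tag{6}$$

**Lemma 4.2 (Halving).** *Suppose that $\eta(|t|+6)\le\rho/100$ and $100\eta/\rho\le r\le1/4$. Let $w$ be a unit vector with $\|w-w^*\|\le r$, and let $\|g-\mathbb EG_{w,r}\|\le\eta$. Then $\|\operatorname{unit}(w+g/\rho)-w^*\|\le r/2$.*

*Proof.* Write $w^*=\kappa w+u$ with $u\perp w$. Then $\|u\|\le r$ and $0\le1-\kappa\le r^2/2$. Put $\tau=|t|r$ and $b=r(3+\tau/2)$. Let $B$ be the band $\{|\langle w,X\rangle-t|\le b\}$, and let $X_\perp=X-\langle w,X\rangle w$.

First consider the clean labels $f$. If $\nu=\|u\|>0$, conditioning on $\langle w,X\rangle=z$ gives
$$\mathbb E[f\mathbf 1_BX_\perp]=2u\int_{t-b}^{t+b}\varphi(z)\,\varphi\Big(\frac{t-\kappa z}\nu\Big)\frac{dz}\nu=\rho u\int_{t-b}^{t+b}\varphi\Big(\frac{z-\kappa t}\nu\Big)\frac{dz}\nu .$$
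The interval contains $[\kappa t-3\nu,\kappa t+3\nu]$, so the last integral lies in $[0.99,1]$. Thus $\mathbb E[f\mathbf 1_BX_\perp]$ is within $\rho r/100$ of $\rho u$. If $u=0$, both vectors vanish.

Next, apply (6) to all unit $\xi\perp w$, with $L=\tau+5$. Since $\Pr[B]\le\rho b\,e^{|t|b}$ and $|t|b=3\tau+\tau^2/2$,
$$4\Pr[B]\,\varphi(L)\le4\rho r(3+\tau/2)\,e^{-2\tau-25/2}\le\rho r/100 .$$
Combining the two estimates with the hypotheses,
$$\|g/\rho-u\|\le\frac{2r}{100}+\frac{\eta(|t|r+6)}\rho\le\frac{9r}{100}.$$
Hence $\|w+g/\rho-w^*\|\le r^2/2+9r/100\le r/4$. Normalizing a vector at most doubles its distance to a unit vector. ∎

### 4.3 Putting It Together

*Proof of Theorem 4.1.* Lemma 2.2 gives privacy. With the stated sample size, it also makes all $R+3$ averages accurate with probability at least $1-\beta$. Every step takes polynomial time. Since $\operatorname{err}(f)\le\eta$ and Step 4 loses at most $\gamma$, it suffices to show that some $h_{w_j,t}$ disagrees with $f$ with probability $O(\eta)$.

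Suppose first that $\eta(|t|+6)>\rho/100$. The Gaussian tail bound gives $\Phi(-|t|)=O\big(\varphi(t)/(|t|+6)\big)=O(\eta)$. Any two halfspaces with threshold $t$ disagree with probability at most $2\Phi(-|t|)$, so every candidate works.

Now suppose that $\eta(|t|+6)\le\rho/100$. We have $\mathbb E[fX]=\rho w^*$. Apply (6) with $B$ the whole space and $L=|t|+5$. It shows that the average in Step 2, divided by $\rho$, is within
$$\eta(|t|+6)/\rho+2e^{-25/2}\le1/8$$
of $w^*$. So $\|w_0-w^*\|\le r_0$.

Let $j$ be the first index with $r_j<100\eta/\rho$. It is at most $R$, because $r_R<\gamma\le\eta$ and $\rho<1$. Lemma 4.2 applies at all earlier indices and gives $\|w_j-w^*\|\le r_j$. By Fact B.1, $\Pr[h_{w_j,t}\ne f]\le\rho r_j\le100\eta$. ∎

## 5 Conclusion and Open Problems

One noisy average supports both improper and proper agnostic learning of Gaussian halfspaces, and $O(\log(1/\alpha))$ averages support semi-agnostic learning. The exponential factor in Theorem 3.1 now comes entirely from post-processing. Can a near-optimal halfspace be extracted from the released vector in time $\operatorname{poly}(n)$? It would also be useful to have an equally short argument when the marginal is not known in advance.

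## A Other Related Work

**Learning from correlations.** Our objective $J$ is, up to sign, the population form of the slack function of Balsubramani and Freund (2015). They also observe that it lower bounds the correlation of the clipped predictor. The corresponding loss is the double hinge of du Plessis et al. (2015). Patrini et al. (2016) study the general class of losses that depend on the labels only through a mean vector. Optimization with approximate mean gradients is standard; see Feldman et al. (2017).

**Clipping and rounding.** RRS already release noisy Hermite correlations in their proper learner. They also use Markov clipping in their Remark 3, at the cost of a factor $\alpha^{-1/2}$. Random thresholds come from Kalai et al. (2008). Using independent thresholds on small cells is akin to the hashing method of Cotter et al. (2019).

**Proper and semi-agnostic learning.** Without privacy, Tikhonov and Vasilyan (2026) obtain a faster subspace search than the one in Section 3, using a loss whose derivative also separates out the labels. The use of localization against adversarial noise follows Awasthi et al. (2017). Updates that halve the distance to the target appear, for homogeneous halfspaces, in Diakonikolas et al. (2023).

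## B Auxiliary Results

*Proof of Lemma 2.2.* (a) For $\varepsilon<1$, adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ to a statistic of Euclidean sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014, Theorem A.1). Here $\Delta\le2T/n$. If an example in one block is replaced, the earlier answers keep their distribution. Given those answers, the call on that block is private, and everything later is post-processing.

(b) We use Bernstein's inequality in Euclidean space (Pinelis, 1994). For independent centered vectors with $\|\zeta_i\|\le b$ and $\sum_i\mathbb E\|\zeta_i\|^2\le v$, it states that
$$\Pr\Big[\big\|\textstyle\sum_i\zeta_i\big\|\ge u\Big]\le2\exp\Big(-\dfrac{u^2}{2v+2bu/3}\Big).$$
Take $b=2T$, $v=nD$ and $\ell=\log(4/\beta)$. With probability at least $1-\beta/2$, the sampling error is $O(\sqrt{D\ell/n}+T\ell/n)$. With the same probability, the noise has norm at most $\sigma(\sqrt D+\sqrt{2\ell})$. For the stated $n$, each is at most $\gamma/2$. ∎

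*Proof of Lemma 2.3.* We follow the argument described by Pesenti et al. (2026, Section 4.2). By rotation invariance, we may work in one dimension with $f(z)=\operatorname{sign}(z-t)$.

Let $W$ have density $\frac3{2\pi}(\sin u/u)^4$, which can be sampled by rejection from a Cauchy law. Then $\mathbb EW^2=3/4$, and the characteristic function of $W$ vanishes outside $[-4,4]$. Put $\lambda=10/\sqrt k$ and
$$g(z)=\mathbb E_W\operatorname{sign}(z-t-\lambda W).$$
Let $a_f$ be the orthogonal projection of $g$ onto polynomials of degree at most $k$. Since $|g|\le1$, we have $\|a_f\|_2\le1$.

A shift by $\lambda W$ changes the sign only on an interval of length $\lambda|W|$. So $\|f-g\|_1\le2\lambda\,\mathbb E|W|/\sqrt{2\pi}\le0.8\lambda$.

Next, $g'$ is twice the density of $t+\lambda W$. Writing $\chi$ for the characteristic function of this variable,
$$g'(z)=\frac1\pi\int_{-4/\lambda}^{4/\lambda}\chi(\omega)e^{-i\omega z}\,d\omega .\tag{7}$$
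Since $|\chi|\le1$, this gives $|g^{(j)}|\le(4/\lambda)^j=(0.16k)^{j/2}$ for $j\ge1$. By Gaussian integration by parts, the $j$th Hermite coefficient of $g$ is $\mathbb E[g^{(j)}]/\sqrt{j!}$. Using $j!\ge(j/e)^j$,
$$\|g-a_f\|_2^2\le\sum_{j>k}\frac{(0.16k)^j}{j!}\le\sum_{j>k}(0.16e)^j\le2^{-k}\le\frac1k .$$
Hence $\|f-a_f\|_1\le0.8\lambda+0.1\lambda\le\lambda$. ∎

The following standard fact is used only in Sections 3 and 4.

**Fact B.1.** *For unit vectors $w,w'$, we have $\Pr[h_{w,t}\ne h_{w',t}]\le\frac12\|w-w'\|e^{-t^2/2}$.*

*Proof.* Project onto a plane containing $w$ and $w'$, adding a dummy coordinate if $d=1$. Their angle satisfies $\theta\le\frac\pi2\|w-w'\|$. The classifiers agree inside the disk of radius $|t|$, whose complement has mass $e^{-t^2/2}$. On each larger circle, their positive arcs differ by a rotation through $\theta$, so they disagree on at most a $\theta/\pi$ fraction of it. ∎

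## C Private Improper Agnostic Learning: Log-Concave Marginals

The same method recovers Theorem D.1 of RRS, whose privacy term carries an additional clipping factor that is at least $3/4$. Unlike Section 2, this argument uses the freedom to enlarge the constant $C$.

**Theorem C.1.** *Let $\mu$ be a known, full-dimensional log-concave marginal, and let $p=\lceil e^{C/\alpha}\rceil$ for a sufficiently large constant $C$. There is an $(\varepsilon,\delta)$-DP learner that achieves error at most $\mathrm{OPT}+\alpha$ with probability at least $1-\beta$ from*
$$n=\tilde O\Big(\frac{D_p}{\alpha^2}+\frac{\sqrt{D_p}}{\varepsilon\alpha}\Big)$$
*examples. It runs in time $\operatorname{poly}(n)$ if, for each $k\le p$, a $\mu$-orthonormal basis of the polynomials of degree at most $k$ can be constructed and evaluated in time $\operatorname{poly}(D_p)$.*

*Proof.* **Approximation.** A halfspace is a threshold of a log-concave variable $Z$, affine in $X$, with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\Pr[|Z|>u]\le e^{1-u}$ (Lovász and Vempala, 2007). Define $g$ as in Appendix B, with $\lambda=\alpha/6$. Let $a_f$ be its projection onto polynomials in $Z$ of degree at most $k$. Then $\|f-g\|_1\le2\lambda$ and $\|a_f\|_2\le1$.

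We bound the residual $r=g-a_f$ by the method of Koehler and Wu (2025). The function $H(\omega)=\mathbb E[r(Z)e^{-i\omega Z}]$ is analytic on the strip $|\operatorname{Im}\omega|<\pi/8$. There it is bounded by $(\mathbb Ee^{\pi|Z|/4})^{1/2}=O(1)$. By orthogonality, it vanishes to order at least $k+1$ at $0$. Since $\tanh2\omega$ maps the strip conformally onto the unit disk, the Schwarz lemma gives $|H(\omega)|=O(|\tanh2\omega|^{k+1})$. Integrating (7) and using $\mathbb Er=0$,
$$\|r\|_2^2=\mathbb E[r\cdot(g-g(0))]\le\frac1\pi\int_{-4/\lambda}^{4/\lambda}\frac{|H(\omega)|}{|\omega|}\,d\omega=O\big(\lambda^{-1}\tanh^k(8/\lambda)\big).$$
As $\tanh u\le1-e^{-2u}$, this is at most $\lambda^2$ for some $k=e^{O(1/\alpha)}$. Thus $\|f-a_f\|_1\le\alpha/2$.

**Learning.** Run Algorithm 1 at this degree $k$, with a $\mu$-orthonormal basis and two changes.

- In Step 2, use the inputs from $K$ further blocks of data in place of simulated points. Lemma 2.2(a) still gives privacy.
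- In Step 3, cut the standardized first coordinate at the multiples of $1/N$ in $[-N,N]$, and draw one threshold per slab. Every slab has mass at most $1/N$, so the squared masses sum to at most $1/N$ and Hoeffding's bound is unchanged.

The accuracy and running time arguments of Section 2 now apply. The number of examples is $K+1$ times (1), which is at most
$$\tilde O\Big(\alpha^{-5/2}D_k\Big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}\Big)\Big).$$
The formula $D_k=\prod_{i=1}^d(1+k/i)$ gives $D_k^2\le D_{3k^2}$. For large $C$, it also gives $D_p/D_{3k^2}\ge(p+1)/(3k^2+1)\ge\alpha^{-5}$. Hence $\alpha^{-5/2}D_k\le\sqrt{D_p}$, as required. ∎
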